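# Exact Lower Bounds and Aperiodic Optimal Schedules for Multi-homogeneous Contractions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gautier, Tudisco and Hein proved that the power method converges linearly to the positive eigenvector of an order-preserving multi-homogeneous mapping whose homogeneity matrix satisfies $\rho(A)<1$. We determine how far this can be accelerated in Hilbert's metric when the dimension is large compared with the number $k$ of steps. Suppose that the initial error is bounded by a vector $\mathbf r$ with $A\mathbf r\le\mathbf r$, and that each block has dimension at least $2k+1$. Then no deterministic algorithm based on block evaluations has a smaller worst-case error than the power method with the best order of block updates. Up to an arbitrarily small loss, this extends to randomized algorithms in polynomial dimension, and to deterministic tensor–vector product algorithms for positive tensors in exponential dimension. The optimal rate per block evaluation is therefore a joint spectral subradius, which we show is NP-hard to approximate. For two blocks, with $A$ positive and $\det A<0$, it is attained by a rotation schedule with a uniquely determined frequency. Every frequency in $(0,1)$ occurs for some singular vector problem of order four. When the frequency is irrational, no deterministic algorithm with an eventually periodic schedule attains the optimal rate.

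## 1. Introduction

The Perron–Frobenius theory of multi-homogeneous mappings [11] treats eigenvector and singular vector problems for nonnegative matrices and tensors in one framework. A mapping $F=(F_1,\dots,F_d)$ acts on a product of $d$ orthants, and its scaling is described by a $d\times d$ matrix $A$. If $\rho(A)<1$, then $F$ has a unique positive eigenvector and the power method converges to it with rate $\rho(A)$, see Theorems 3.1 and 7.1 in [11].

There are two natural ways to try to improve this rate. One can combine past evaluations, as extrapolation, momentum and Krylov methods do, or one can update the blocks in a different order. We prove that only the second helps in the worst case in high dimension. For every deterministic algorithm there is a mapping on which its error, in every block, is at least the a priori error bound of the power method with the same order of updates. Positive tensors with the full symmetry of the problem come arbitrarily close to this bound.

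The search for an optimal algorithm thus becomes a question about $A$ alone. For $\ell^p$-singular vectors with equal exponents, the answer is the usual cyclic order. For certain fourth order problems with unequal exponents, the best order is a Sturmian sequence, and every periodic order is exponentially worse.

Upper bounds for arbitrary update orders go back to the theory of asynchronous iterations [1, 7]. The closest lower bounds that we know concern a single block. For value iteration, Goyal and Grand-Clément [13] and Lee and Ryu [16] treat methods that satisfy a span condition. Park and Ryu [21] obtain exact bounds on the residual for Euclidean contractions. Randomized query bounds, obtained by clipping towards a hidden fixed point, appear in [24], and our mapping in Section 3 is similar in spirit. We use the resisting oracle method of [20]. The new points are the exact bound for all blocks and schedules, its realization by tensors, and the determination of the optimal schedules. Related work on matrix products is discussed in Sections 5 and 6.

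Our bounds concern algorithms that access $F$ through evaluations, and they need the dimension to grow with $k$. They do not exclude faster methods in fixed dimension, such as [8], or methods that read the entries of a matrix, such as [22].

Section 2 describes the model. The lower bound is proved for general mappings in Section 3 (Theorem 3.1) and for tensors in Section 4 (Theorem 4.1). Section 5 studies the optimal rate, and Section 6 constructs the aperiodic examples (Theorem 6.1 and Corollary 6.2). Each of Sections 3–6 opens with its results and ends with the proofs.

## 2. Setting and notation

### 2.1. Multi-homogeneous contractions

Let $[d]=\{1,\dots,d\}$ and $\mathcal K_+=\mathbb R^{n_1}_+\times\dots\times\mathbb R^{n_d}_+$, with interior $\mathcal K_{++}$. Inequalities, powers and logarithms of vectors are taken entrywise. As in [11], $\mathcal H^d$ is the set of continuous order-preserving mappings $F\colon\mathcal K_+\to\mathcal K_+$ such that $F(\mathcal K_{++})\subset\mathcal K_{++}$ and
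$$F_i(\alpha_1\mathbf x_1,\dots,\alpha_d\mathbf x_d)=\Big(\prod_{j=1}^d\alpha_j^{A_{ij}}\Big)F_i(\mathbf x)\qquad\forall\boldsymbol\alpha\in\mathbb R^d_+,$$
where the *homogeneity matrix* $A\ge0$ has no zero row. **We assume throughout that $\rho(A)<1$.** By Theorem 3.1 in [11], there is then $\mathbf u\in\mathcal K_{++}$, unique up to the scaling of its blocks, with $F_i(\mathbf u)=\lambda_i\mathbf u_i$ for all $i$.

Hilbert's metric is $\mu(\mathbf x,\mathbf y)=\max_l\ln(x_l/y_l)-\min_l\ln(x_l/y_l)$. On $\mathcal K_{++}$ we put
$$\boldsymbol\delta(\mathbf x,\mathbf y)=\big(\mu(\mathbf x_1,\mathbf y_1),\dots,\mu(\mathbf x_d,\mathbf y_d)\big),\qquad\mu_{\mathbf b}=\mathbf b^\top\boldsymbol\delta,$$
where $\mathbf b>0$ is a fixed weight vector with sum one. By Remark 4.3 in [10],
$$\boldsymbol\delta(F(\mathbf x),F(\mathbf y))\le A\,\boldsymbol\delta(\mathbf x,\mathbf y).\tag{2.1}$$

We call $\mathbf r\in\mathbb R^d_{++}$ *admissible* if $A\mathbf r\le\mathbf r$. Any positive vector $\mathbf s$ can be enlarged to the admissible vector $(I-A)^{-1}\mathbf s$. Fix an admissible $\mathbf r$, and let $\mathcal F(A,\mathbf r)$ be the set of $F\in\mathcal H^d$ with homogeneity matrix $A$ and $\boldsymbol\delta(\mathbf 1,\mathbf u)\le\mathbf r$.

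### 2.2. Algorithms and schedules

**Definition 2.1.** At each step $t=1,\dots,k$, a *$k$-step algorithm* chooses a point $\mathbf x^t\in\mathcal K_+$ and a set $S_t\subset[d]$, and receives $F_i(\mathbf x^t)$ for $i\in S_t$. It then returns $\hat{\mathbf x}\in\mathcal K_{++}$. All choices may depend arbitrarily on $A$, $\mathbf r$ and the previous answers. The sequence $w=(S_1,\dots,S_k)$ is the *schedule* of the run.

The *power method with schedule $w$* starts at $\mathbf 1$ and, at step $t$, replaces $\mathbf x_i$ by $F_i(\mathbf x)$ simultaneously for all $i\in S_t$. Up to normalization, the method of [11] is the case $S_t=[d]$.

Let $M_S$ be the matrix whose $i$-th row is that of $A$ if $i\in S$, and that of $I$ otherwise. We write
$$M_w=M_{S_k}\cdots M_{S_1},\qquad\mathbf r^t=M_{S_t}\cdots M_{S_1}\mathbf r,\qquad\mathbf r^0=\mathbf r.$$

**Lemma 2.2.** Let $F\in\mathcal H^d$ have homogeneity matrix $A$.

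1. Each $\mathbf r^t$ is admissible, and $A\mathbf r^{t-1}\le\mathbf r^t\le\mathbf r^{t-1}$.
2. If $F\in\mathcal F(A,\mathbf r)$, the power method with schedule $w$ satisfies $\boldsymbol\delta(\hat{\mathbf x},\mathbf u)\le M_w\mathbf r$.
3. Every $\mathbf v\in\mathcal K_{++}$ satisfies $\boldsymbol\delta(\mathbf v,\mathbf u)\le(I-A)^{-1}\boldsymbol\delta(\mathbf v,F(\mathbf v))$.

*Proof.* If $\mathbf s$ is admissible, then $0<A\mathbf s\le M_S\mathbf s\le\mathbf s$, and so $AM_S\mathbf s\le A\mathbf s\le M_S\mathbf s$. This proves (1). By (2.1), $\boldsymbol\delta(F(\mathbf x),\mathbf u)\le A\boldsymbol\delta(\mathbf x,\mathbf u)$. This gives (2) by induction, and (3) by the triangle inequality and $(I-A)^{-1}\ge0$. ∎

## 3. Lower bound for multi-homogeneous mappings

Our first theorem reverses the inequality of Lemma 2.2(2) for all algorithms.

**Theorem 3.1.** Let $\rho(A)<1$, let $\mathbf r$ be admissible and let $k\ge1$. In both statements, $w$ is the schedule that the algorithm follows on $F$.

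1. If $n_i\ge2k+1$ for all $i$, then for every deterministic $k$-step algorithm there is $F\in\mathcal F(A,\mathbf r)$ such that $\boldsymbol\delta(\hat{\mathbf x},\mathbf u)\ge M_w\mathbf r$.
2. There is $C=C(A,\mathbf r)$ with the following property. If $\varepsilon\in(0,1)$ and $n_i\ge Ck^3\varepsilon^{-1}\ln(2k/\varepsilon)$ for all $i$, then for every randomized $k$-step algorithm there is $F\in\mathcal F(A,\mathbf r)$ such that $\boldsymbol\delta(\hat{\mathbf x},\mathbf u)\ge(1-\varepsilon)M_w\mathbf r$ with probability at least $1-\varepsilon$.

Let $W$ be any nonempty set of schedules of length $k$, for instance those within a given budget. If all $n_i\ge2k+1$, the smallest worst-case error $\mu_{\mathbf b}(\hat{\mathbf x},\mathbf u)$ of a deterministic algorithm with schedules in $W$ is therefore exactly
$$\min_{w\in W}\ \mathbf b^\top M_w\mathbf r.\tag{3.1}$$
Lemma 2.2(1) gives $M_w\mathbf r\ge A^k\mathbf r$. Hence, if $A^\top\mathbf b=\rho(A)\mathbf b$ and all schedules are allowed, (3.1) equals $\rho(A)^k\,\mathbf b^\top\mathbf r$. The rate of [11] is thus optimal per evaluation of the whole mapping.

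### 3.1. A mapping with a hidden eigenvector

Let $o_h(\mathbf y)$ be the $h$-th smallest entry of a vector $\mathbf y$. Given $\mathbf z\in\mathcal K_+$ with $\mathbf z_j\le r_j\mathbf 1$, put $\mathbf u=\exp(\mathbf z)$ and $\mathfrak m_j(\mathbf x/\mathbf u)=\min_l x_{j,l}/u_{j,l}$. With the convention $0^0=1$, define
$$F^{\mathbf z}_{i,l}(\mathbf x)=\max\Big\{\prod_j o_h(\mathbf x_j)^{A_{ij}},\ \ u_{i,l}\prod_j\mathfrak m_j(\mathbf x/\mathbf u)^{A_{ij}}\Big\}.\tag{3.2}$$
Then $F^{\mathbf z}\in\mathcal H^d$ has homogeneity matrix $A$. If each $\mathbf z_j$ has at least $h$ zeros, then $o_h(\mathbf u_j)=1$. In that case $F^{\mathbf z}(\mathbf u)=\mathbf u$ and $F^{\mathbf z}\in\mathcal F(A,\mathbf r)$.

**Lemma 3.2.** Let $\mathbf x\in\mathcal K_+$ and $\mathbf s\in\mathbb R^d_+$. Suppose that for every $j$ there are a set $U_j\subset[n_j]$ and an index $l_j\notin U_j$ such that
$$z_{j,l_j}\ge s_j,\qquad x_{j,l_j}\le o_h(\mathbf x_j),$$
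and such that $z_{j,l}\le s_j$ and $x_{j,l}\ge x_{j,l_j}$ for all $l\in U_j$. Then the minimum defining $\mathfrak m_j(\mathbf x/\mathbf u)$ is attained outside $U_j$. Moreover, the maximum in (3.2) equals its first term whenever $z_{i,l}\le(A\mathbf s)_i$.

*Proof.* For $l\in U_j$ we have $x_{j,l}/u_{j,l}\ge x_{j,l_j}/u_{j,l_j}$. The second claim follows from $\mathfrak m_j(\mathbf x/\mathbf u)\le e^{-s_j}o_h(\mathbf x_j)$. ∎

*Proof of Theorem 3.1(1).* Take $h=k$. We assign the entries of $\mathbf z$ during the run, and let $U_j$ be the set of unassigned indices of block $j$.

At step $t$, for every $j\in[d]$, choose $l_j\in U_j$ minimizing $x^t_{j,l}$. Set $z_{j,l_j}=r^{t-1}_j$ and remove $l_j$ from $U_j$. Only $t-1$ indices were removed earlier, so $x^t_{j,l_j}\le o_k(\mathbf x^t_j)$.

All values assigned later in block $j$ will lie in $[0,r^t_j]$. Thus Lemma 3.2 applies with $\mathbf s=\mathbf r^{t-1}$. For $i\in S_t$ we have $r_i^t=(A\mathbf s)_i$, so $F_i^{\mathbf z}(\mathbf x^t)$ does not depend on the unassigned entries. We return this vector.

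When the algorithm outputs $\hat{\mathbf x}$, assign the value $r_j^k$ to an index $l\in U_j$ minimizing $\hat x_{j,l}$. Assign $0$ to the remaining indices, of which there are at least $k$. Then $F^{\mathbf z}\in\mathcal F(A,\mathbf r)$ agrees with all answers. If $l'$ is one of the remaining indices, then
$$\mu(\hat{\mathbf x}_j,\mathbf u_j)\ge\ln(\hat x_{j,l'}/\hat x_{j,l})+z_{j,l}-z_{j,l'}\ge r_j^k.\qquad∎$$

*Proof of Theorem 3.1(2).* Put $a=\min_i(A\mathbf r)_i/r_i$, so that $\mathbf r^t\ge a^t\mathbf r$. Let $\gamma=1-\varepsilon/k$, and let $L$ be the least integer with $\gamma^L\le(\gamma a)^k$. Set
$$\Lambda_j=\{r_j,\gamma r_j,\dots,\gamma^Lr_j\},\qquad N=\Big\lceil2(L+1)\ln\frac{d(k+3)}{\varepsilon}\Big\rceil,\qquad h=kN.$$
Since $L=O(k^2/\varepsilon)$, a suitable $C$ ensures $n_j\ge4(k+2)N$.

Draw the entries $z_{j,l}$ independently. Each is $0$ with probability $1/2$, and is otherwise uniform on $\Lambda_j$. By Hoeffding's inequality, a block has fewer than $(k+2)N$ zeros with probability at most $e^{-N}$. We count this event as a failure, and in that case take any member of $\mathcal F(A,\mathbf r)$ in place of $F^{\mathbf z}$. By averaging, it suffices to prove the probability bound for a deterministic algorithm and this random mapping.

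Define thresholds by $\mathbf s^0=\mathbf r$ and $s_i^t=s_i^{t-1}$ for $i\notin S_t$. For $i\in S_t$, let $s_i^t$ be the largest element of $\Lambda_i$ that is at most $\min\{s_i^{t-1},(A\mathbf s^{t-1})_i\}$. By induction, this minimum is at least $\gamma^{t-1}r_i^t\ge\gamma^Lr_i$, and $\mathbf s^t\ge\gamma^t\mathbf r^t$.

We expose $\mathbf z$ gradually and stop at the first failure. At step $t$, order each block $j$ by increasing $x^t_{j,l}$, and *probe* it by exposing its first $N$ hidden entries. The probe fails if none of them equals $s_j^{t-1}$. Then expose all entries larger than $s_j^t$.

Conditionally on the data exposed before a probe, the hidden entries of block $j$ are independent, with their original law conditioned on being at most $s_j^{t-1}$. So a probe fails with probability at most $e^{-N/(2L+2)}$.

Suppose that the probe succeeds, and let $l_j$ be the first index in the order with $z_{j,l_j}\ge s_j^{t-1}$. It precedes all indices that remain hidden. Every index before it has a value below $s_j^{t-1}$, so it was exposed by a probe. Hence $l_j$ has rank at most $tN\le h$. Lemma 3.2, with $\mathbf s=\mathbf s^{t-1}$, shows that the answer at step $t$ is a function of the exposed data. The same is then true of the next query.

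Finally, order each block by $\hat{\mathbf x}_j$. Probe the first $N$ hidden entries for the value $s_j^k$, and the last $N$ for the value $0$. Zeros are exposed only by probes, so $(k+2)N$ zeros guarantee that enough hidden entries remain throughout. If both probes succeed, then
$$\mu(\hat{\mathbf x}_j,\mathbf u_j)\ge s_j^k\ge\gamma^kr_j^k\ge(1-\varepsilon)r_j^k.$$
The total probability of failure is at most $d(k+3)e^{-N/(2L+2)}\le\varepsilon$. ∎

## 4. Lower bound for positive tensors

The mapping (3.2) is not smooth, whereas the main applications of [11] are multilinear and variational. We now show that this additional structure does not improve the dimension-free bound.

Let $\boldsymbol\nu=(\nu_1,\dots,\nu_d)$ be positive integers with sum $m\ge2$. We consider tensors $T$ of order $m$ and dimension $n$, with $\nu_i$ modes of *type* $i$. We call $T$ *$\boldsymbol\nu$-symmetric* if it is symmetric in the modes of each type. A *product of type $i$* is the vector obtained by contracting $T$ with $m-1$ arbitrary real vectors, leaving one mode of type $i$ free. We write $T_i(\mathbf x)$ when $\mathbf x_j$ is used in all contracted modes of type $j$.

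For exponents $p_i>1$, the spectral problem studied in [12] is
$$T_i(\mathbf x)=\lambda\,\mathbf x_i^{p_i-1},\qquad\|\mathbf x_i\|_{p_i}=1\qquad\forall i\in[d].$$
Its positive solutions are the normalized positive eigenvectors of the mapping $F_i(\mathbf x)=T_i(\mathbf x)^{1/(p_i-1)}$, whose homogeneity matrix is
$$A=\operatorname{diag}(p_1-1,\dots,p_d-1)^{-1}(\mathbf 1\boldsymbol\nu^\top-I).\tag{4.1}$$
Applying $A$ to $(1/p_1,\dots,1/p_d)$ shows that $\rho(A)<1$ if and only if $\sum_i\nu_i/p_i<1$.

A *product algorithm of width $Q$* is defined as in Definition 2.1, except that at step $t$ it requests up to $Q$ products of type $i$ for each $i\in S_t$. This model includes block Krylov methods and Newton methods with matrix-free inner solvers. The power method has width one.

**Theorem 4.1.** Let $\sum_i\nu_i/p_i<1$, and let $\mathbf r$ be admissible for (4.1). There is $C=C(\boldsymbol\nu,\mathbf p,\mathbf r)$ such that the following holds whenever $k,Q\ge1$, $\varepsilon\in(0,1)$ and $n\ge Q\,(C/\varepsilon)^{3k+4}$. For every deterministic $k$-step product algorithm of width $Q$, there is a $\boldsymbol\nu$-symmetric tensor with positive entries such that
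$$\boldsymbol\delta(\mathbf 1,\mathbf u)\le\mathbf r\qquad\text{and}\qquad\boldsymbol\delta(\hat{\mathbf x},\mathbf u)\ge M_w\mathbf r-\varepsilon\mathbf 1,$$
where $w$ is the schedule of the run.

Thus, for every fixed width, the optimal worst-case error over positive tensors tends to (3.1) as $n\to\infty$.

### 4.1. Construction of the tensor

At each step we split off a small group of coordinates on which all vectors submitted so far have the same average as on the remaining coordinates. Each group is much smaller than the preceding ones. It can therefore depend strongly on them while having little influence on them, even though the tensor is symmetric. The splitting is the standard finite form of Lyapunov's convexity theorem.

*Proof of Theorem 4.1.* We use $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_lx_ly_l$ in all contractions, which only rescales $T$. Constants in $O(\cdot)$ depend only on $\boldsymbol\nu,\mathbf p,\mathbf r$. Let $\eta=c\,\varepsilon$, where $c>0$ is a sufficiently small constant of the same kind. For $t=0,\dots,k$, put
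$$c_t=\eta^{3t+3},\qquad\mathbf s^t=(1-\varepsilon')\mathbf r^t,\qquad\text{where }\ \varepsilon'=\frac{\varepsilon}{2\max\{1,\|\mathbf r\|_\infty\}}.$$

**Step 1: splitting the coordinates.** We regard $\ln\hat{\mathbf x}_1,\dots,\ln\hat{\mathbf x}_d$ as vectors submitted at step $k+1$. Together with $\mathbf 1$, there are at most $K=kdQ(m-1)+d+1$ submitted vectors.

Start with $P^{-1}=\beta^{-1}=\mathbf 1\in\mathbb R^n$. For $t=0,\dots,k$, after receiving the vectors of step $t+1$, choose a vertex $G^t$ of the polytope defined by
$$0\le G\le P^{t-1},\qquad\langle G,\mathbf y\rangle=c_t\langle\beta^{t-1},\mathbf y\rangle,$$
where $\mathbf y$ ranges over $\mathbf 1$ and all vectors submitted so far. The polytope is nonempty because it contains $c_t\beta^{t-1}$. Set
$$P^t=P^{t-1}-G^t,\qquad\pi^t=\frac{G^t}{c_t},\qquad\beta^t=\frac{P^t}{\langle P^t,\mathbf 1\rangle},\qquad\phi^t=\pi^t-\beta^t.$$
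The vectors $\pi^t,\beta^t$ are nonnegative with mean one, and $\langle P^t,\mathbf 1\rangle=1-O(\eta^3)$. The constraints give $\langle\pi^t,\mathbf y\rangle=\langle\beta^t,\mathbf y\rangle=\langle\beta^{t-1},\mathbf y\rangle$. Consequently:

(∗) If $\mathbf y$ is submitted at step $s$, then all $\pi^t$ and $\beta^t$ with $t\ge s-1$ have the same inner product with $\mathbf y$.

A vertex has at most $K$ coordinates with $0<G^t_l<P_l^{t-1}$. The vectors $G^0,\dots,G^k,P^k$ sum to $\mathbf 1$, and they take only the values $0$ and $1$ outside at most $(k+1)K$ *exceptional* coordinates. For a suitable $C$, these form a fraction at most $\eta c_k$ of all coordinates.

**Step 2: the tensor.** For $\mathbf a,\mathbf y\in\mathbb R^n$, let $[\mathbf a\,|\,\mathbf y]_i$ be the sum, over the modes of type $i$, of the rank-one tensor with $\mathbf a$ in that mode and $\mathbf y$ in all other modes. Let $\tau=\tau(i,t)$ be the last step $s\le t$ with $i\in S_s$, and let $\tau=0$ if there is none. Define
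$$R_{i,t}=\begin{cases}(1-\eta)\,c_t\big([\phi^t\,|\,\pi^{\tau-1}]_i-[\phi^t\,|\,\beta^t]_i\big)&\text{if }\tau\ge1,\\[2pt]\big(e^{(p_i-1)s_i^0}-1\big)\,c_t\,[\phi^t\,|\,\beta^t]_i&\text{if }\tau=0,\end{cases}$$
$$H_t=\eta^2c_t\Big((2\beta^t+\phi^t)^{\otimes m}-(2\beta^t)^{\otimes m}-\sum_i[\phi^t\,|\,2\beta^t]_i\Big),$$
$$T=\mathbf 1^{\otimes m}+\sum_{t=0}^k\Big(H_t+\sum_{i=1}^dR_{i,t}\Big).$$
This tensor is $\boldsymbol\nu$-symmetric. The terms $H_t$ serve only to make it positive.

When step $s$ has to be answered, all terms with $t\le s-1$ are already defined. We claim that the terms with $t\ge s$ contribute zero to the answer.

By (∗), a rank-one summand vanishes as soon as a factor $\phi^t$ is contracted. After expansion, each summand of $H_t$ has at least two such factors, so $H_t$ contributes zero. A summand of $R_{i,t}$ can survive only if $\phi^t$ lies in the free mode. In that case $i\in S_s$, and hence $\tau\ge s$. By (∗), $\pi^{\tau-1}$ and $\beta^t$ then have the same inner products with the submitted vectors, and the two parts of $R_{i,t}$ cancel.

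Every request can therefore be answered consistently with the final tensor.

**Step 3: positivity.** Substitute $\phi^t=\pi^t-\beta^t$. Since $P^{t-1}=G^t+P^t$, we have
$$\sum_t\sum_i[G^t\,|\,P^t]_i\le\sum_t\big((P^{t-1})^{\otimes m}-(P^t)^{\otimes m}\big)\le\mathbf 1^{\otimes m}.\tag{4.2}$$
The negative terms of $T$ are of three kinds.

- The terms $-(1-\eta)c_t[\pi^t\,|\,\beta^t]_i$ come from $R_{i,t}$. By (4.2), they subtract at most $(1-\eta)(1+O(\eta^3))$ from any entry.
- The terms $-(1-\eta)c_t[\beta^t\,|\,\pi^s]_i$ have $s=\tau-1<t$. Since $\beta^t\le2\beta^s$, those with a given $s$ subtract at most $O(\eta^3c_s)\sum_i[\beta^s\,|\,\pi^s]_i$. For small $\eta$, this is absorbed by the term $\eta^2c_s(\beta^s+\pi^s)^{\otimes m}$ of $H_s$.
- The remaining terms are $-O(\eta^2c_t)[\pi^t\,|\,\beta^t]_i$ and $-O(c_t)(\beta^t)^{\otimes m}$. By (4.2), they subtract $O(\eta^2)$ in total.

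Every entry of $T$ is thus at least $\eta-O(\eta^2)>0$.

**Step 4: an approximate eigenvector.** Define $\mathbf v$ by
$$\mathbf v_i^{\,p_i-1}=\mathbf 1+\sum_{t=0}^k\big(e^{(p_i-1)s_i^t}-1\big)G^t.$$
Then $0\le\ln\mathbf v_i\le s_i^0\mathbf 1$. Moreover, $\ln v_{i,l}=s_i^t$ if $G_l^t=1$, and $\ln v_{i,l}=0$ if $P_l^k=1$. The bound on the exceptional coordinates gives
$$\langle\pi^t,\mathbf v_j\rangle=e^{s_j^t}+O(\eta),\qquad\langle\beta^t,\mathbf v_j\rangle=1+O(\eta),\qquad\langle\mathbf 1,\mathbf v_j\rangle=1+O(\eta).$$

We now compute $T_i(\mathbf v)$. The term $\mathbf 1^{\otimes m}$ contributes $(1+O(\eta))\mathbf 1$. Since $\sum_tG^t\le\mathbf 1$, the terms $H_t$ contribute $O(\eta^2)$ in total. The summands of the $R_{j,t}$ whose free mode carries $\beta^t$ or $\pi^{\tau-1}$ contribute
$$O\Big(\sum_tc_t\mathbf 1+\sum_s\sum_{t>s}\frac{c_t}{c_s}G^s\Big)=O(\eta^3).$$
In the remaining summands the free mode carries $\pi^t$, and so $j=i$. If $\tau\ge1$, they contribute $G^t$ multiplied by
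$$\exp\Big(\sum_j\nu_js_j^{\tau-1}-s_i^{\tau-1}\Big)-1+O(\eta)=e^{(p_i-1)s_i^t}-1+O(\eta).$$
Here we used (4.1) and $s_i^t=s_i^\tau=(A\mathbf s^{\tau-1})_i$. If $\tau=0$, we get the same coefficient because $s_i^t=s_i^0$.

Hence $T_i(\mathbf v)=\mathbf v_i^{\,p_i-1}+O(\eta)$ entrywise. As $\mathbf v\ge\mathbf 1$, it follows that $\boldsymbol\delta(\mathbf v,F(\mathbf v))=O(\eta)$. Lemma 2.2(3) gives $\boldsymbol\delta(\mathbf v,\mathbf u)=O(\eta)$.

**Step 5: the error.** For small $c$ we obtain $\boldsymbol\delta(\mathbf 1,\mathbf u)\le\mathbf s^0+O(\eta)\le\mathbf r$. By (∗), $\langle\phi^k,\ln\hat{\mathbf x}_i\rangle=0$. Therefore
$$\mu(\hat{\mathbf x}_i,\mathbf v_i)\ge\langle\pi^k-\beta^k,\ln\mathbf v_i-\ln\hat{\mathbf x}_i\rangle=s_i^k+O(\eta).$$
Since $s_i^k\ge r_i^k-\varepsilon/2$, we conclude that $\mu(\hat{\mathbf x}_i,\mathbf u_i)\ge r_i^k-\varepsilon$. ∎

## 5. The optimal rate per block evaluation

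From now on each step evaluates a single block, so a schedule is a word over $[d]$. By (3.1), the optimal worst-case error in high dimension is
$$E_k=\min_{w\in[d]^k}\mathbf b^\top M_w\mathbf r.$$
We use the operator norm induced by $\max_i|x_i|/r_i$. For $M\ge0$ it is $\|M\|=\max_i(M\mathbf r)_i/r_i$, which is comparable to $\mathbf b^\top M\mathbf r$. Hence $E_k^{1/k}$ converges to
$$\theta(A)=\lim_{k\to\infty}\ \min_{w\in[d]^k}\|M_w\|^{1/k}.$$
This is the joint spectral subradius [14] of $M_1,\dots,M_d$, and it does not depend on $\mathbf r$ or $\mathbf b$. The subradius is hard to compute for general families of matrices [23]. Part (3) below shows that it remains hard for this special family.

**Theorem 5.1.**

1. If $A$ is irreducible and $\rho(A)<1$, then $E_k/\theta(A)^k$ stays between two positive constants, and $\theta(A)\le\rho(A)^{1/d}$.
2. Let $A=(\mathbf 1\mathbf 1^\top-I)/(p-1)$ with $p>d\ge2$, and let $\mathbf r$ and $\mathbf b$ be multiples of $\mathbf 1$. Then the cyclic schedule attains $E_k$ for every $k$, and $\theta(A)$ is the positive root of
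$$(p-1)\theta^{d-1}=1+\theta+\dots+\theta^{d-2}.$$
3. When $d$ is part of the input, approximating $\theta(A)$ within any constant factor is NP-hard, even for rational, symmetric, irreducible $A$ with $\rho(A)<1$.

The matrix in (2) belongs to the $\ell^p$-singular vector problem for tensors of order $d$. By Theorem 4.1, the $\ell^p$ version of the alternating higher-order power method [9] is therefore optimal among deterministic product algorithms as $n\to\infty$. For $d=2$ this is Boyd's method [6]. For $d=3$ and $p=4$, three products reduce the error by the asymptotic factor $\theta^3\approx0.452$, whereas $\rho(A)=2/3$.

### 5.1. Products of update matrices

The next lemma is of a standard kind for matrices that preserve a cone, compare [3].

**Lemma 5.2.** Let $A$ be irreducible and $\theta=\theta(A)$. There is $\kappa\in(0,1]$ such that, for all words $y,y'$ and all $k$,
$$\|M_{yy'}\|\ge\kappa\|M_y\|\,\|M_{y'}\|,\qquad\theta^k\le\min_{w\in[d]^k}\|M_w\|\le\kappa^{-1}\theta^k.$$
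If $A\mathbf r<\mathbf r$, one can use the same $\mathbf r$ and $\kappa$ for all nonnegative matrices near $A$. In particular, $\theta$ is continuous at $A$.

*Proof.* An admissible vector $\mathbf s$ satisfies $\mathbf s\ge\frac1d(I+A+\dots+A^{d-1})\mathbf s$, and this matrix is positive. So $s_i/r_i\ge\kappa s_j/r_j$ for all $i,j$, with $\kappa$ locally uniform in $A$. Taking $\mathbf s=M_y\mathbf r$ gives $M_y\mathbf r\ge\kappa\|M_y\|\mathbf r$, which proves the first inequality.

Let $N_k=\min_{w\in[d]^k}\|M_w\|$. Then $N_k$ is submultiplicative and $\kappa N_k$ is supermultiplicative, so Fekete's lemma gives the other two inequalities. They show that $N_k^{1/k}\to\theta$ locally uniformly in $A$, and continuity follows. ∎

*Proof of Theorem 5.1.* (1) The first claim follows from Lemma 5.2. For admissible $\mathbf s$, the sweep $y=12\cdots d$ satisfies $M_y\mathbf s\le A\mathbf s$. Hence $M_y^k\mathbf r\le A^k\mathbf r$, which gives the second claim.

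(2) We may assume that $\mathbf r=\mathbf 1$. Define
$$a_{1-d}=\dots=a_0=1,\qquad a_t=\frac{a_{t-1}+\dots+a_{t-d+1}}{p-1}\quad(t\ge1).$$
This sequence is nonincreasing, because $a_1<1$ and $(p-1)(a_{t+1}-a_t)=a_t-a_{t-d+1}$ for $t\ge1$. Under the cyclic schedule, the entries of $\mathbf r^t$ are $a_t,\dots,a_{t-d+1}$.

We show by induction that, for any schedule, the increasing rearrangement of $\mathbf r^t$ dominates $(a_t,\dots,a_{t-d+1})$. By the induction hypothesis, the $d-1$ entries left unchanged at step $t$ dominate $a_{t-1},\dots,a_{t-d+1}$ after sorting. The new entry is their sum divided by $p-1$, so it is at least $a_t$. This proves that the cyclic schedule is optimal. The powers of the stated root satisfy the same recurrence, so they are comparable to $a_t$.

(3) Let $\Gamma$ be a connected graph on $d\ge2$ vertices, and let $\alpha$ be the largest number of vertices of an induced bipartite subgraph. Computing $\alpha$ is NP-hard [17]. Connectedness is no restriction, as $\alpha$ is additive over components. Put $J=2d-\alpha$ and $\sigma=d^{-2d(2d+1)}$. Let $A$ be $\sigma$ times the adjacency matrix of $\Gamma$, and let $\mathbf r=\mathbf 1$.

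Give each vertex a level $\ell_i$, initially $0$. When $i$ is updated, set $\ell_i=1+\min_{j\sim i}\ell_j$. By induction, levels never decrease, adjacent levels differ by at most one, and
$$\sigma^{\ell_i}\le r_i^t\le(d\sigma)^{\ell_i}.$$
In particular, an update raises a level by at most two.

Let $I_s$ be the set of vertices that jump from level $s-1$ to level $s+1$. At such a jump all neighbours have level $s$, so $I_s$ is independent. Also $I_s\cap I_{s+1}=\emptyset$, and hence $|I_s|+|I_{s+1}|\le\alpha$. Bringing all levels to at least $2L$ therefore takes at least $\sum_{s=1}^{2L}(d-|I_s|)\ge LJ$ updates.

Conversely, take disjoint independent sets $V_0,V_1$ of total size $\alpha$, with indices read modulo 2. In round $s$, update $V_{s-1}$ and then all vertices outside $V_0\cup V_1$. By induction, after round $s$ the levels are at least $s-1$ on $V_s$ and at least $s$ elsewhere. Two rounds cost $J$ updates.

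It follows that $\sigma^{2/J}\le\theta(A)\le(d\sigma)^{2/J}$. For $d\le J\le2d$ we have $\sigma^{2/(J+1)}\ge d\,(d\sigma)^{2/J}$. So for large $d$, a constant-factor approximation of $\theta(A)$ determines $J$, and hence $\alpha$. ∎

## 6. Aperiodic optimal schedules

We finally determine optimal schedules for two blocks. For a word $y$ over $\{1,2\}$, let $|y|$ be its length and $|y|_2$ the number of letters 2. A *factor* of a word is a string of consecutive letters. The *rotation schedule* of frequency $\omega$ is
$$i_t=1+\lfloor t\omega\rfloor-\lfloor(t-1)\omega\rfloor,\qquad t=1,2,\dots\tag{6.1}$$
For irrational $\omega$ it is a Sturmian sequence.

**Theorem 6.1.** Let $A$ be a $2\times2$ matrix with positive entries, $\rho(A)<1$ and $\det A<0$, and let $\theta=\theta(A)$. There is a unique $\omega=\omega(A)\in(0,1)$ with the following properties.

1. The schedule (6.1) satisfies $\|M_{i_1\cdots i_k}\|\le C\theta^k$, with $C$ independent of $k$.
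2. For every $\varepsilon>0$ there are $c>0$ and $\theta'>\theta$ such that $\|M_y\|\ge c\,(\theta')^{|y|}$ whenever $\big||y|_2-\omega|y|\big|\ge\varepsilon|y|$.

Moreover, $\omega(A)$ depends continuously on $A$.

The theorem covers all contractive tensor problems with $d=2$ and $\nu_1,\nu_2\ge2$, because $(\nu_1-1)(\nu_2-1)<\nu_1\nu_2$. The smallest case is the maximization of $T(\mathbf x,\mathbf x,\mathbf y,\mathbf y)$ subject to $\|\mathbf x\|_{p_1}=\|\mathbf y\|_{p_2}=1$.

**Corollary 6.2.** Let $\boldsymbol\nu=(2,2)$. For every $\omega\in(0,1)$ there are $p_1,p_2\ge5$ such that the matrix (4.1) has $\omega(A)=\omega$. Suppose that $\omega$ is irrational, and consider positive $\boldsymbol\nu$-symmetric tensors with $\boldsymbol\delta(\mathbf 1,\mathbf u)\le\mathbf r$.

1. The power method with schedule (6.1) has error at most $C\theta(A)^k$ after $k$ steps, with $C$ independent of $k$ and of the dimension.
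2. For every eventually periodic schedule there are $c>0$ and $\theta'>\theta(A)$ with the following property. For all $k,Q$ and all sufficiently large $n$, every deterministic $k$-step product algorithm of width $Q$ that follows this schedule has worst-case error at least $c\,(\theta')^k$.

The proof does not give explicit exponents with irrational frequency. By continuity, however, for each $L$ there is an open set of exponents for which no schedule of period at most $L$ has the optimal rate.

Sturmian sequences are known to give the fastest growing products for several families of $2\times2$ matrices, see Bousch and Mairesse [5] and Kozyakin [15], and compare [2]. For the slowest growth, Bochi and Rams [4] prove zero entropy under domination and nonoverlapping conditions. The minimality of simple geodesics on a punctured torus [19] is a geometric analogue. The exchange argument below adapts an idea common to this literature and to Aubry–Mather theory. Here $\det A<0$ plays the role of the nonoverlapping condition.

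### 6.1. An exchange inequality

Let $A$ be as in Theorem 6.1. Put $g(y)=\mathbf 1^\top M_y\mathbf r$, which is comparable to $\|M_y\|$.

**Lemma 6.3.** For every word $z$ there is $\gamma_z\in(0,1)$ such that, for all words $u,u',v,v'$,
$$g(u\,1z2\,v')\ g(u'\,2z1\,v)\le\gamma_z\ g(u\,1z1\,v)\ g(u'\,2z2\,v').$$

*Proof.* Set
$$\mathbf x=M_1M_u\mathbf r,\quad\mathbf x'=M_2M_{u'}\mathbf r,\quad\mathbf f=M_1^\top M_v^\top\mathbf 1,\quad\mathbf f'=M_2^\top M_{v'}^\top\mathbf 1.$$
The four values of $g$ are the entries of the $2\times2$ matrix $(\mathbf f',\mathbf f)^\top M_z(\mathbf x',\mathbf x)$. Taking determinants gives
$$g(u1z1v)\,g(u'2z2v')-g(u1z2v')\,g(u'2z1v)=\det(\mathbf f',\mathbf f)\,\det M_z\,\det(\mathbf x',\mathbf x).\tag{6.2}$$

We have $(I-A)M_i=B_i(I-A)$, where
$$B_1=\begin{pmatrix}A_{11}&0\\A_{21}&1\end{pmatrix},\qquad B_2=\begin{pmatrix}1&A_{12}\\0&A_{22}\end{pmatrix}.$$
For all $\mathbf a,\mathbf a'\in\mathbb R^2$, direct computation gives
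$$\det(M_2^\top\mathbf a',M_1^\top\mathbf a)=\mathbf a'^\top\begin{pmatrix}A_{12}&1\\-\det A&A_{21}\end{pmatrix}\mathbf a,$$
$$\det(B_2\mathbf a',B_1\mathbf a)=\mathbf a'^\top\begin{pmatrix}A_{21}&1\\-\det A&A_{12}\end{pmatrix}\mathbf a.$$
Both matrices have positive entries.

Apply the first identity to $\mathbf a=M_v^\top\mathbf 1$ and $\mathbf a'=M_{v'}^\top\mathbf 1$. Apply the second to $\mathbf a=(I-A)M_u\mathbf r$ and $\mathbf a'=(I-A)M_{u'}\mathbf r$, which are nonnegative by Lemma 2.2(1). Since $\det(I-A)>0$, there is $c=c(A)>0$ such that
$$\det(\mathbf f',\mathbf f)\ge c\|\mathbf f\|_1\|\mathbf f'\|_1,\qquad\det(\mathbf x',\mathbf x)\ge c\|\mathbf x\|_1\|\mathbf x'\|_1.$$
Also $\det M_z>0$. So the right-hand side of (6.2) is at least $c_z(\mathbf f^\top M_z\mathbf x)(\mathbf f'^\top M_z\mathbf x')$, for some $c_z\in(0,1)$ independent of $u,u',v,v'$. Take $\gamma_z=1-c_z$. ∎

We need two facts about words.

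**(I)** If $|y|=|y'|$ and $|y'|_2\ge|y|_2+2$, then for some word $z$ the word $y$ contains $1z1$ and $y'$ contains $2z2$. Indeed, list the positions where $y$ and $y'$ differ. Two consecutive positions in this list carry the letter 2 in $y'$, and the words agree between them.

**(II)** An infinite word is *recurrent* if each of its factors occurs infinitely often. It is *balanced* if the numbers of 2's in any two factors of equal length differ by at most one. By the Morse–Hedlund theory (Section 2.1 in [18]), a recurrent balanced word has the same factors as (6.1) for some $\omega\in[0,1]$. In particular, its factors satisfy $\big||y|_2-\omega|y|\big|\le1$.

*Proof of Theorem 6.1.* **Step 1: an efficient recurrent word.** Let $w$ minimize $\|M_w\|$ among words of length $k$, and let $y$ be a factor of $w$. Lemma 5.2 gives
$$\kappa^{-1}\theta^k\ge\|M_w\|\ge\kappa^2\theta^{k-|y|}\|M_y\|,$$
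that is,
$$\|M_y\|\le\kappa^{-3}\theta^{|y|}.\tag{6.3}$$
By compactness, the set of infinite words all of whose factors satisfy (6.3) is nonempty. It is closed and shift-invariant, so Birkhoff's recurrence theorem shows that it contains a recurrent word $w^*$.

**Step 2: a penalty for conflicting factors.** Let $\{i,j\}=\{1,2\}$, and suppose that $izi$ is a factor of $w^*$. We claim that every word $y$ with $N$ disjoint occurrences of $jzj$ satisfies
$$g(y)\ge c_0\,\gamma_z^{-N}\theta^{|y|},\tag{6.4}$$
where $c_0>0$ depends only on $A$ and $\mathbf r$.

Take a prefix $y^*$ of $w^*$ with $N$ disjoint occurrences of $izi$. Apply Lemma 6.3 to $y$ and $y^*$ at the first occurrences. This exchanges their tails, which contain the remaining occurrences, so we can perform $N$ exchanges in turn. The resulting words $y_1,y_2$ have total length $|y|+|y^*|$ and satisfy
$$g(y_1)g(y_2)\le\gamma_z^N\,g(y)g(y^*).$$
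By Lemma 5.2, the left-hand side is at least a constant times $\theta^{|y|+|y^*|}$. Bounding $g(y^*)$ by (6.3) proves (6.4).

**Step 3: property (1).** Suppose that $w^*$ contained both $1z1$ and $2z2$. By recurrence, (6.4) would then contradict (6.3) for long prefixes. So $w^*$ is balanced by (I). Fact (II) provides $\omega$, and (6.3) gives (1).

An update of block $i$ multiplies its error bound by at least $A_{ii}$. Together with (1), this gives
$$\theta\ge A_{11}^{1-\omega},\qquad\theta\ge A_{22}^{\omega}.\tag{6.5}$$
As $\theta<1$, we have $0<\omega<1$.

**Step 4: property (2).** Fix an integer $L\ge\max\{2,6/\varepsilon\}$. Let $|y|=k$ and $\big||y|_2-\omega k\big|\ge\varepsilon k$. Cut $y$ into pieces of length $L$ and one shorter remainder. Let $N$ be the number of pieces whose number of 2's differs from $\omega L$ by at least 3. Then
$$\varepsilon k\le NL+3k/L+L,\qquad\text{so}\qquad N\ge\frac{\varepsilon k}{2L}-1.$$
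Compare each such piece with a factor of $w^*$ of length $L$. By (I), the piece contains a word $jzj$ such that $izi$ occurs in $w^*$, where $\{i,j\}=\{1,2\}$. There are fewer than $2^L$ possible words $jzj$, so one of them has at least $2^{-L}N$ disjoint occurrences in $y$. Now (6.4) gives (2). Properties (1) and (2) together imply that $\omega$ is unique.

**Step 5: continuity.** By equivalence of norms, $\omega(A)$ does not depend on $\mathbf r$, so we may assume that $A\mathbf r<\mathbf r$. Let $A^{(s)}\to A$ and suppose that $\omega(A^{(s)})\to\omega'$. Along a subsequence, the corresponding words $w^*$ converge letter by letter. By Lemma 5.2 and (II), every prefix $y$ of the limit satisfies (6.3) for $A$, as well as $\big||y|_2-\omega'|y|\big|\le1$. Property (2) forces $\omega'=\omega(A)$. ∎

*Proof of Corollary 6.2.* Take $p_1=5$ and $p_2\ge5$, and put $\zeta=1/(p_2-1)$. Then
$$A=\begin{pmatrix}1/4&1/2\\2\zeta&\zeta\end{pmatrix}$$
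satisfies the assumptions of Theorem 6.1. For $p_2=5$, symmetry and uniqueness give $\omega(A)=1/2$.

Now let $p_2\to\infty$. For fixed $N$, the matrix $M_1^NM_2$ tends to $\operatorname{diag}(4^{-N},0)$. Since $\theta(A)\le\rho(M_1^NM_2)^{1/(N+1)}$ for every $N$, we get $\limsup\theta(A)\le1/4$. By (6.5), $\omega(A)\to0$.

Continuity shows that $\omega(A)$ takes every value in $(0,1/2]$. Exchanging the two blocks gives the values in $[1/2,1)$.

Statement (1) follows from Lemma 2.2(2) and Theorem 6.1(1). An eventually periodic schedule has a rational limiting frequency, which differs from an irrational $\omega$. By Theorem 6.1(2), its prefixes $y$ of length $k$ satisfy $\mathbf b^\top M_y\mathbf r\ge2c\,(\theta')^k$ for some $c\in(0,1)$ and $\theta'\in(\theta(A),1)$. Theorem 4.1 with $\varepsilon=c\,(\theta')^k$ gives statement (2). ∎
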